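# The Optimal Dependence on Width in Pure Exploration of Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed confidence identification of the best set in a family $\mathcal M\subseteq 2^{[n]}$ that is accessed through a maximization oracle. The CGapExp (CLUCB) algorithm uses $O(D^2\mathbf H\log(n\mathbf H/\delta))$ samples, where $D$ is the width of $\mathcal M$ and $\mathbf H$ is the sum of inverse squared gaps. We give an algorithm with the same inputs that uses
$$O\Big(n+D\mathbf H\big(D\log(2K/D)+\log(1/\delta)+\log\log(3+\mathbf H)\big)\Big)$$
samples, where $K$ is the Hamming diameter of $\mathcal M$. The confidence term shrinks by a factor of $D$, and the union bound over the $n$ arms disappears. We also prove that each of the three terms in parentheses is necessary in the worst case, up to a universal constant, even with unlimited computation.

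## 1 Introduction

The main theorem of [1] bounds the cost of combinatorial pure exploration by $O(D^2\mathbf H\log(n\mathbf H/\delta))$, and the accompanying lower bound is $\Omega(\mathbf H\log(1/\delta))$. Its authors conjectured that the size of exchange sets has an intrinsic role. We determine that role in the worst case.

- **Upper bound (Theorem 1).** The factor $D^2\log(n/\delta)$ can be replaced by $D^2\log(2K/D)+D\log(1/\delta)$ for every family. The algorithm makes polynomially many oracle calls and is not told the width.
- **Lower bounds (Theorems 2 and 3).** Both terms are necessary for all $D\le K$. The remaining iterated logarithm is necessary along a sequence of gaps tending to zero.

The algorithm allows some of its estimates to be badly wrong. It spends part of its effort auditing the arms on which its current decision depends, so a wrong estimate is replaced before it can affect many decisions. As a result, at least three quarters of the rounds are reliable, and a vote among the rounds gives the answer.

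### 1.1 Related Work

**Algorithms with a maximization oracle.** Jiang et al. [10] reduced the factor $\log\mathbf H$ in [1] to an iterated logarithm, keeping $D^2\log(n/\delta)$. Cao and Krishnamurthy [2] used confidence bounds for sums of arms, with a different notion of gap. Wang and Zhu [14] obtained $O(K\mathbf H\log(1/\delta)+K\mathbf H\log^2(|\mathcal M|K\mathbf H))$. What they call width is our diameter $K$, which can be far larger than $D$. Tzeng et al. [13] study a different feedback model, in which a whole feasible set is observed at once.

**Instance-dependent bounds.** Gabillon et al. [8] refined the hardness measure. Chen et al. [4] proved an instance-wise lower bound $\Omega(\rho^*\log(1/\delta))$ and matched it up to an additive $\tilde O(\rho^*\log|\mathcal M|)$. Katz-Samuels et al. [11] obtained $\tilde O(\gamma^*+\rho^*\log(1/\delta))$, where $\gamma^*$ is a squared Gaussian width, and $\tilde O((\gamma^*+\rho^*)\log(1/\delta))$ with an oracle. Section 3.1 compares these bounds with ours.

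The examples in [4] already show that $D\mathbf H\log(1/\delta)$ can be necessary, and that $D^2\mathbf H$ can be necessary when $D=\Theta(n)$. Our lower bound adds the factor $\log(2K/D)$ and covers all widths and non-uniform gaps.

**Special families.** For matroids of rank $r$, Chen, Gupta and Li [3] replaced $\log n$ by $\log r$ through a matroid sampling argument. They asked for extensions to paths, matchings and other constraints. Theorem 1 extends their exact identification bound to every family. Finer bounds are known for top-$r$ selection [6] and for a single best arm [15, 16].

**Techniques we build on.** Estimating gaps by constrained oracle calls comes from the CGapKill algorithm of [1]. Protecting the optimal arms individually, while controlling the others in aggregate, appears in lil'UCB [9] and LUCB++ [12]. Our vote resembles the count-based stopping rule of [9]. Well-separated set systems were used for lower bounds in [4].

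**Notations.** We write $v(M)=\sum_{i\in M}v(i)$ and use $\triangle$ for symmetric difference. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Pure Exploration of Combinatorial Bandits

**Problem formulation.** Each pull of arm $i\in[n]$ yields an independent reward $X$ with unknown mean $w(i)$. Rewards are $R$-sub-Gaussian: $\mathbb E\exp(x(X-w(i)))\le\exp(R^2x^2/2)$ for all real $x$. The family $\mathcal M\subseteq2^{[n]}$ has at least two members, and $w(M)$ has a unique maximizer $M_*\in\mathcal M$.

A learner pulls arms adaptively, stops after $T$ pulls and reports a set $\mathsf{Out}$. It is *$\delta$-correct* if, on every such instance, it stops with $\mathsf{Out}=M_*$ with probability at least $1-\delta$.

**Examples of combinatorial problems.** As in [1], we consider sets of a fixed size (MULTI), bases of a matroid (MATROID), and matchings or paths in a graph with vertex set $V$ (MATCH, PATH).

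## 3 Algorithm, Width and Main Result

This section describes our algorithm, CGapAudit, and then states its guarantee.

**Oracle.** The learner may call $\mathrm{Oracle}(v)\in\arg\max_{M\in\mathcal M}v(M)$ for any $v\in\mathbb R^n$. Adding $\pm(\|v\|_1+1)$ to coordinate $i$ forces arm $i$ into or out of the solution, whenever that is feasible.

We fix a reference set $M_0=\mathrm{Oracle}(0)$ and put $\kappa=\max_{M\in\mathcal M}|M\triangle M_0|\ge1$. One call finds $\kappa$, since $|M\triangle M_0|$ is affine in the incidence vector of $M$.

**Blocks and radii.** Each arm has a *credit* $\mathrm{cr}(i)\ge1$ and a *level* $k(i)=\lfloor\log_2\mathrm{cr}(i)\rfloor$. When an arm reaches level $k$, we draw a *block* of $2^k$ fresh samples from it. Its estimate $\bar w(i)$ is the mean of its latest block.

Let $N_k$ be the number of level-$k$ blocks drawn so far. Set $\kappa_k=\min\{\kappa,N_k\}$ and $L_k=\log(4(k+2)^2/\delta)$. For $m\ge1$, define
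$$f_k(m)=R\sqrt{\frac{m^2\log(3+\kappa_k/m)+mL_k}{2^k}},\qquad \mathrm{rad}_m(i)=120\,f_{k(i)}(m),$$
$$\phi_m(S)=\max_{i\in S}\mathrm{rad}_m(i)+\frac1m\sum_{i\in S}\mathrm{rad}_m(i),\qquad \phi_m(\emptyset)=0 .$$

**Algorithm.** Round $t$ starts from $M_t=\mathrm{Oracle}(\bar w)$. Write $\lambda(M)=\bar w(M_t)-\bar w(M)\ge0$ for the empirical loss of $M\in\mathcal M$. Let $M_{t,i}$ minimize $\lambda(M)$ subject to $i\in M\triangle M_t$, and let $\hat\Delta_i=\lambda(M_{t,i})$. If no such set exists, put $\hat\Delta_i=\infty$.

The algorithm keeps a guess $d$ for the width. For a set $F$ of arms that it regards as settled, it tests whether
$$\lambda(M)\ \ge\ \phi_d\big((M\triangle M_t)\cap F\big)\qquad\text{for all }M\in\mathcal M. \tag{1}$$
The test takes at most $n$ oracle calls. For each $i\in F$, minimize the affine function $\lambda(M)-\frac1d\sum_{j\in(M\triangle M_t)\cap F}\mathrm{rad}_d(j)$ subject to $i\in M\triangle M_t$, and check that the minimum is at least $\mathrm{rad}_d(i)$.

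---

**Algorithm 1** CGapAudit: Combinatorial Gap Exploration with Audits

**Require:** $\delta\in(0,1)$, $R$, and a maximization oracle.

**Initialize:** Compute $M_0$ and $\kappa$. Set $d\leftarrow1$. Give each arm credit $1$ and pull it once.

**for** $t=1,2,\dots$ **do**

1. Compute $M_t$ and all $M_{t,i}$ and $\hat\Delta_i$.
2. Let $U=\{i:\hat\Delta_i\le2\,\mathrm{rad}_d(i)\}$. If $U=\emptyset$, set $F=[n]$. Otherwise let $p_t$ be an arm of lowest level in $U$, and set $F=\{i:k(i)<k(p_t)\}$.
3. If (1) fails, increase $d$ by one and return to step 2.
4. If $U=\emptyset$, *vote* for $M_t$ and set $W_t=M_t\triangle M_0$. Otherwise *select* $p_t$: add $1$ to its credit and set $W_t=(M_t\triangle M_0)\cup(M_{t,p_t}\triangle M_0)$.
5. *Audit:* add $1/(2\kappa)$ to the credit of each arm in $W_t$. Draw a new block for every arm whose level has risen in this round.
6. If $t\ge n$ and some set has more than $t/4$ votes, return that set.

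---

### 3.1 Analysis

The guarantee uses the gaps and the width of [1], together with the diameter.

**Gap.** Let
$$\Delta_i=w(M_*)-\max\{w(M):M\in\mathcal M,\ i\in M\triangle M_*\},$$
with $\Delta_i=\infty$ if there is no such $M$. Put $\mathbf H=\sum_i\Delta_i^{-2}$, and let $\Delta_{(1)}\le\dots\le\Delta_{(n)}$ be the sorted gaps.

**Width and diameter.** The exchange class definition of $D=\mathrm{width}(\mathcal M)$ in [1] is equivalent to the following. It is the least integer such that, for all $M,M'\in\mathcal M$ and $i\in M\triangle M'$, some set $b$ satisfies
$$i\in b\subseteq M\triangle M',\qquad |b|\le D,\qquad M\triangle b\in\mathcal M,\qquad M'\triangle b\in\mathcal M. \tag{2}$$
The diameter is $K=\max_{M,M'\in\mathcal M}|M\triangle M'|$. We have $\max\{D,\kappa\}\le K\le\min\{n,\,2\max_{M\in\mathcal M}|M|\}$.

**Main result.**

**Theorem 1.** *For every $\mathcal M$, every $R$-sub-Gaussian instance and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. CGapAudit returns $M_*$ after $O(n+\mathbf G)$ pulls and $O(n(n+\mathbf G))$ oracle calls, where*
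$$\mathbf G=\sum_{i=1}^n\frac{R^2D}{\Delta_{(i)}^2}\left[D\log\Big(2+\frac{\min\{i,K\}}{D}\Big)+\log\frac1\delta+\log\log\Big(3+\frac R{\Delta_{(i)}}\Big)\right]. \tag{3}$$
*In particular,*
$$T=O\Big(n+R^2D\mathbf H\big(D\log(2K/D)+\log(1/\delta)+\log\log(3+R^2\mathbf H)\big)\Big). \tag{4}$$

**Remarks.** Take $R=1$. Up to constants and the $n$ initial pulls, (3) is never larger than the bounds of [1, 10].

For MATCH and PATH we have $K\le2|V|$. The bound $O(|V|^2\mathbf H\log(n\mathbf H/\delta))$ of [1] therefore becomes
$$O\big(n+|V|^2\mathbf H+|V|\mathbf H(\log(1/\delta)+\log\log(3+\mathbf H))\big).$$
For MULTI and MATROID with rank $r$, we have $D\le2$ and $K\le2r$. We recover the bound of [3], with $\log r$ sharpened to $\log(2+\min\{i,r\})$ for the $i$-th hardest arm.

Theorem 1 also goes below the Gaussian width. Let $\mathcal M$ consist of $\emptyset$ and all $m$-subsets of $[n]$, where $n$ is large and $2\le m\le\sqrt n$. Let $w\equiv-\Delta/m$ for a small constant $\Delta>0$. Then $D=m$, $K=2m$, and all gaps equal $\Delta$.

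Here $\rho^*=\Theta(nm)$ and $\gamma^*=\Omega(nm^2\log n)$. For the latter, any design gives at least half of the arms a share of at most $2/n$ each. Split these arms into $m$ nearly equal groups and take the largest Gaussian coordinate in each group. The guarantees compare as follows.

| Guarantee | Value on this instance |
|---|---|
| [1], [10], oracle algorithms of [2] and [11] | $\Omega(nm^2\log(n/\delta))$ |
| [4], [14], unrestricted algorithm of [11] | $\Omega(nm^2\log n+nm\log(1/\delta))$ |
| Theorem 1 | $O(nm^2+nm\log(1/\delta))$ |

We do not claim optimality on every instance. On some, such as two disjoint feasible sets, the bounds of [4, 11] can be smaller. Section 5 shows how to keep both guarantees.

## 4 Lower Bound

We now show that each term of Theorem 1 is needed. In this section rewards are Gaussian with unit variance. The learner knows $\mathcal M$ explicitly and has unlimited computation.

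**Theorem 2.** *Let $1\le D\le K\le n$ be integers, and let $0<g_1=\dots=g_D\le g_{D+1}\le\dots\le g_K$. There is a family $\mathcal M\subseteq2^{[n]}$, of width at most $D$ and diameter at most $K$, with the following property. For every $\delta\le e^{-16}$ and every $\delta$-correct algorithm, some instance has $\Delta_i\ge g_i$ for $i\le K$, has $\Delta_i=\infty$ for $i>K$, and satisfies*
$$\Pr\left[T\ge c\sum_{i=1}^K\frac D{g_i^2}\Big(D\log\big(2+\tfrac iD\big)+\log\frac1\delta\Big)\right]\ge0.9 .$$

This matches the first two terms of (3) for every such gap sequence. Taking all $g_i=\sqrt{K/\mathbf H}$ gives the lower bound $\Omega(D\mathbf H(D\log(2K/D)+\log(1/\delta)))$ over instances of hardness at most $\mathbf H$.

The third term is the phenomenon discovered by Farrell [7]. We include the version needed here, proved by a disjoint events argument like that of [5].

**Theorem 3.** *Let $n=D$, $\mathcal M=\{\emptyset,[D]\}$ and $\delta\le e^{-16}$. For every $\delta$-correct algorithm, there are instances with arbitrarily small common gap $\Delta$ on which $T\ge\frac12D\mathbf H\log\log(D/\Delta)$ with probability at least $1/2$.*

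## 5 Extensions

**Fixed budget setting.** Write the bound (4) as $T_0+CR^2D\mathbf H\log(1/\delta)$, where $T_0$ does not depend on $\delta$. Given a budget $T\ge2T_0$, run CGapAudit with $\delta=\exp(-T/(2CR^2D\mathbf H))$, and halt it if it would exceed the budget. By Theorem 1, the error probability is at most this $\delta$. The exponent improves that of [1, Theorem 3] by a factor of order $D$. As in that theorem, the tuning uses the hardness and the width.

**Combining guarantees.** Run CGapAudit and any other algorithm on separate samples, each with confidence $\delta/2$. Alternate their pulls and return the first answer. The result is $\delta$-correct and uses at most twice the smaller number of pulls.

# A Proof of Main Result

**Notations.** Put $W_*=M_*\triangle M_0$, so that $|W_*|\le\kappa$. Put $\mathrm{err}(S)=\sum_{i\in S}|\bar w(i)-w(i)|$. The estimates, levels and radii of a round always mean their values just after test (1) has passed, before any credit is added.

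## A.1 Preparatory Lemmas

**Lemma 1.** *For $M,M'\in\mathcal M$, the set $M\triangle M'$ has a partition into sets $b_1,\dots,b_q$ with $|b_j|\le D$ and $M\triangle b_j\in\mathcal M$ for all $j$.*

*Proof.* If $M\ne M'$, take $b_1$ from (2). The feasible sets $M$ and $M'\triangle b_1$ differ exactly on $(M\triangle M')\setminus b_1$, so induction applies. □

**Lemma 2.** *If the algorithm completes $\tau\ge n$ rounds, then the number of pulls at that time is $\sum_kN_k2^k\le6\tau$. Moreover, $N_{k+1}\le N_k$ at all times.*

*Proof.* A round adds at most $3/2$ to any one credit, so no arm skips a level. This gives the second claim. Arm $i$ has been pulled fewer than $2^{k(i)+1}\le2\,\mathrm{cr}(i)$ times. Since $|W_t|\le2\kappa$, the total credit is at most $n+2\tau\le3\tau$. □

**Lemma 3.** *In every round, for all $m,m'\ge1$:*

*(a) $f_k$ is increasing, and $f_k(m')\le(1+m'/m)f_k(m)$.*

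*(b) $f_{k+1}(m)\le\frac56f_k(m)$.*

*(c) $\phi_m$ is monotone and subadditive. If $1\le|S|\le m$, then $\phi_m(S)\le2\max_{i\in S}\mathrm{rad}_m(i)$.*

*Proof.* The derivative of $m\log(3+\kappa_k/m)$ is $\log(3+x)-x/(3+x)>0$, where $x=\kappa_k/m$. Thus $f_k(m)$ increases, while $f_k(m)/m$ decreases. These two facts give (a).

For (b), we have $\kappa_{k+1}\le\kappa_k$. Also $L_k\ge\log16$ and $L_{k+1}-L_k\le2\log(3/2)$, so $L_{k+1}\le1.3L_k$. Hence $f_{k+1}/f_k\le\sqrt{0.65}<5/6$. Part (c) follows from the definition. □

## A.2 Confidence Intervals

If a level-$k$ block of arm $i$ has mean $\mu$, call $Z=2^{k/2}|\mu-w(i)|/R$ its *score*. For each level $k$, we consider two lists in drawing order:

- the *full list* contains all level-$k$ blocks;
- the *optimal list* contains the level-$k$ blocks of arms in $W_*$.

Let $\xi$ be the event that, for every $k$, every prefix of either list, and every $r\le N$, where $N$ is the length of the prefix, the $r$-th largest score in the prefix is at most
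$$x_{k,N,r}=\sqrt{6\log(3N/r)+2L_k/r}.$$

**Lemma 4.** $\Pr[\xi]\ge1-\delta$.

*Proof.* Fix a list, and extend it with zero scores if it ends. Whether a block joins the list is determined before the block is sampled. Hence, given the past, each score exceeds $x>0$ with probability at most $2e^{-x^2/2}$.

A union bound over $r$-subsets of positions shows that the condition for $(N,r)$ fails with probability at most
$$\binom Nr2^re^{-rx_{k,N,r}^2/2}\le\Big(\frac{2e}{27}\Big)^r\Big(\frac rN\Big)^{2r}e^{-L_k}\le4^{-r}\Big(\frac rN\Big)^2e^{-L_k}.$$
We have $\sum_{N\ge r}(r/N)^2\le1+r$ and $\sum_{r\ge1}(1+r)4^{-r}<1$. So each list fails with probability at most $e^{-L_k}$. Finally, $2\sum_{k\ge0}e^{-L_k}\le\delta$. □

The rest of the argument is deterministic. In a prefix of length $N$, give the block with the $r$-th largest score the *mass* $h=\sqrt{N/r}\ge1$, breaking ties arbitrarily. The total mass of the prefix is at most $2N$.

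**Lemma 5.** *Assume $\xi$. If $m\ge1$ blocks in a prefix of a level-$k$ list have total mass at most $Q$, then their scores sum to at most $m\sqrt{12\log(2Q/m)}+\sqrt{8mL_k}$.*

*Proof.* Since $3N/r\le(2h)^2$, a block of rank $r$ and mass $h$ has score at most $\sqrt{12\log(2h)}+\sqrt{2L_k/r}$. The first term is increasing and concave in $h\ge1$, so Jensen's inequality bounds its sum. For the second term, the ranks are distinct and $\sum_{r\le m}r^{-1/2}\le2\sqrt m$. □

Now fix a *horizon* $\tau\ge n$ such that the algorithm completes round $\tau$. Assign masses using the full lists as they stand at the end of that round. The *load* of round $t\le\tau$ is the total mass of the blocks that supply the estimates of the arms in $W_t$ during round $t$. Call the round *good* if its load is at most $96\kappa$. These notions depend on $\tau$ and are used only in the analysis.

**Lemma 6.** *At most $\tau/4$ of the first $\tau$ rounds are not good.*

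*Proof.* While a level-$k$ block is in use, the credit of its arm lies in $[2^k,2^{k+1})$. Each round in which the arm belongs to $W_t$ adds at least $1/(2\kappa)$ to that credit. So the block contributes to at most $2\kappa2^k$ loads. With $N_k$ evaluated at the horizon, Lemma 2 bounds the sum of all loads by
$$\sum_k2N_k\cdot2\kappa2^k\le24\kappa\tau .$$
Hence at most $\tau/4$ loads exceed $96\kappa$. □

**Lemma 7.** *Assume $\xi$, and let round $t$ be good. Then $\mathrm{err}(S)\le\phi_m(S)$ for all $S\subseteq W_t\cup W_*$ and all $m\ge1$.*

*Proof.* Let $S_k$ be the set of level-$k$ arms in $S$, and suppose it is nonempty. We split the current blocks of these arms into at most two parts, each with mass at most $96\kappa_k$ in some prefix. Here $N_k$ and $\kappa_k$ have their round-$t$ values.

**Case (1): $N_k\le\kappa$.** Use one part, in the prefix of the full list of length $N_k$. Its mass is at most $2N_k=2\kappa_k$.

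**Case (2): $N_k>\kappa$.** Now $\kappa_k=\kappa$. Since the round is good, the blocks of $S_k\cap W_t$ have mass at most $96\kappa$ in the full list at the horizon. The other blocks belong to the optimal list, which has length at most $\kappa$ and hence total mass at most $2\kappa$.

Apply Lemma 5 to a part of size $s\ge1$, and use $12\log(192x)\le76\log(3+x)$. By the Cauchy–Schwarz inequality, the total error of this part is at most
$$R2^{-k/2}\Big(s\sqrt{76\log(3+\kappa_k/s)}+\sqrt{8sL_k}\Big)\le\sqrt{84}\,f_k(s).$$
Lemma 3(a) now gives
$$\mathrm{err}(S_k)\le20f_k(|S_k|)\le20f_k(m)+\frac{20}m|S_k|f_k(m).$$
Sum over the nonempty levels. By Lemma 3(b), the first terms total at most $120f_{k_0}(m)=\max_{i\in S}\mathrm{rad}_m(i)$, where $k_0$ is the lowest level in $S$. The second terms total at most $\frac1m\sum_{i\in S}\mathrm{rad}_m(i)$. □

## A.3 Main Lemmas

**Lemma 8.** *Test (1) passes whenever $d\ge D$. Consequently, $d\le D$ throughout the run.*

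*Proof.* Given $M\in\mathcal M$, partition $M_t\triangle M$ by Lemma 1, so that each $M_t\triangle b_j$ is feasible. By linearity, $\lambda(M)=\sum_j\lambda(M_t\triangle b_j)$, and every term is nonnegative.

If $b_j\cap F\neq\emptyset$, let $i$ be an arm of largest radius in this set. Step 2 ensures $F\cap U=\emptyset$, so
$$\lambda(M_t\triangle b_j)\ge\hat\Delta_i>2\,\mathrm{rad}_d(i)\ge\phi_d(b_j\cap F).$$
The last inequality uses $|b_j|\le D\le d$ and Lemma 3(c). Summing over $j$ and using subadditivity gives (1). □

**Lemma 9.** *Assume $\xi$. If a good round votes, it votes for $M_*$.*

*Proof.* In a voting round $F=[n]$. The set $S=M_t\triangle M_*$ is contained in $W_t\cup W_*$. By Lemma 7 and (1),
$$w(M_*)-w(M_t)\le-\lambda(M_*)+\mathrm{err}(S)\le-\lambda(M_*)+\phi_d(S)\le0 .$$
Uniqueness of the optimum gives $M_t=M_*$. □

The next lemma holds even if the guess $d$ is far below $D$. This is why the width need not be known.

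**Lemma 10.** *Assume $\xi$. If a good round selects arm $p$, then $\Delta_p\le6\,\mathrm{rad}_D(p)$.*

*Proof.* The sets $M_t$ and $M_{t,p}$ disagree on $p$, so one of them disagrees with $M_*$ on $p$. Call it $X$. Since $p\in U$ and $d\le D$,
$$\lambda(X)\le2\,\mathrm{rad}_d(p)\le2\,\mathrm{rad}_D(p). \tag{5}$$

Apply (2) to $X$, $M_*$ and $p$ to obtain $b$, and put $Y=X\triangle b\in\mathcal M$. Note that $b\subseteq X\triangle M_*\subseteq W_t\cup W_*$. The feasible set $M_*\triangle b$ disagrees with $M_*$ on $p$, so
$$\Delta_p\le w(M_*)-w(M_*\triangle b)=w(Y)-w(X)\le\lambda(X)-\lambda(Y)+\mathrm{err}(b). \tag{6}$$

We bound the error on $b\cap F$ and $b\setminus F$ separately. Since $b=X\triangle Y\subseteq(X\triangle M_t)\cup(Y\triangle M_t)$, Lemma 7 with $m=d$, Lemma 3(c) and (1) give
$$\mathrm{err}(b\cap F)\le\phi_d\big((X\triangle M_t)\cap F\big)+\phi_d\big((Y\triangle M_t)\cap F\big)\le\lambda(X)+\lambda(Y).$$
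The set $b\setminus F$ has at most $D$ arms, all of level at least $k(p)$. Lemma 7 with $m=D$ and Lemma 3(b,c) give
$$\mathrm{err}(b\setminus F)\le2\,\mathrm{rad}_D(p).$$
Substituting both bounds into (6) yields $\Delta_p\le2\lambda(X)+2\,\mathrm{rad}_D(p)$. Now apply (5). □

## A.4 Proof of Theorem 1

Assume $\xi$, which has probability at least $1-\delta$ by Lemma 4.

**Correctness.** Suppose the algorithm stops in round $\tau$, and use $\tau$ as the horizon. The output has more than $\tau/4$ votes. By Lemma 6, one of them came from a good round. Lemma 9 gives $\mathsf{Out}=M_*$.

**Number of rounds.** Suppose the algorithm completes round $\tau\ge n$ without stopping. We show that $\tau\le C\mathbf G$.

Use $\tau$ as the horizon. At most $\tau/4$ rounds are not good. At most $\tau/4$ good rounds vote, since they all vote for $M_*$ and the algorithm has not stopped. Let $m_i$ count the good rounds that select arm $i$. Then
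$$\sum_i m_i\ge\tau/2. \tag{7}$$

Number the arms so that $\Delta_1\le\dots\le\Delta_n$, and set
$$q_i=\frac D{(D+i-1)(D+i)},\qquad \ell_i=\log\Big(2+\frac{\min\{i,K\}}D\Big),\qquad A_i=D\ell_i+\log\frac1\delta .$$
The $q_i$ telescope to a sum of at most $1$. So the arms with $m_i\le q_i\tau/4$ contribute at most $\tau/4$ to (7).

Consider any other arm $i$. Take the last good round that selects it, and let $k$ be its level in that round. Its credit is then at least $m_i$, so $m_i<2^{k+1}$. Since $N_k$ never decreases, Lemma 2 shows that in this round
$$N_k\le\frac{6\tau}{2^k}<\frac{12\tau}{m_i}<\frac{48}{q_i}\le48D\Big(1+\frac iD\Big)^2 .$$
Together with $\kappa\le K$, this gives $\log(3+\kappa_k/D)\le C\ell_i$. Lemma 10 states that $\Delta_i\le720f_k(D)$, and therefore
$$2^k\le\frac{CR^2D}{\Delta_i^2}\big(A_i+\log(k+2)\big). \tag{8}$$

Since $A_i\ge D\log2$, inequality (8) implies $2^k/(k+2)\le CA_i^2R^2/\Delta_i^2$. Hence $k+2\le CA_i\log(3+R/\Delta_i)$, and so
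$$\log(k+2)\le CA_i+\log\log(3+R/\Delta_i).$$
Substituting this into (8) shows that $m_i<2^{k+1}$ is at most $C$ times the $i$-th summand of (3). Thus (7) gives $\tau/2\le\tau/4+C\mathbf G$, as required.

The algorithm therefore stops within $O(n+\mathbf G)$ rounds, and Lemma 2 bounds the number of pulls. Each round uses at most $2n+1$ oracle calls, apart from failed tests. By Lemma 8, failed tests use at most $nD\le n^2$ calls in total. Finally, (4) follows from $K\ge D$ and $\Delta_i^{-2}\le\mathbf H$. □

# B Proof of Lower Bound

For a set $B$ of arms, let $T_B$ be the total number of pulls of arms in $B$. Let $T_B(t)$ be that number among the first $t$ pulls.

**Lemma 11.** *Let $P$ and $P'$ be the laws of a run on two Gaussian instances whose means differ by $\pm\eta$ on $B$ and agree elsewhere. Let $E$ be an event determined by the run, on which the algorithm stops with $T_B\le m$. Then $P(E)^2\le P'(E)\,e^{\eta^2m}$.*

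*Proof.* Let $\Lambda_t$ be the likelihood ratio of $P$ to $P'$ after $t$ pulls. Under $P'$, the factor contributed by one pull in $B$ has second moment $e^{\eta^2}$. So $\Lambda_t^2e^{-\eta^2T_B(t)}$ is a nonnegative $P'$-martingale with mean $1$. Optional stopping gives $\mathbb E'[\Lambda_T^2\mathbf 1_E]\le e^{\eta^2m}$. Apply the Cauchy–Schwarz inequality to $P(E)=\mathbb E'[\Lambda_T\mathbf 1_E]$. □

## B.1 A code inside a family of small width

A code has many well-separated members, but its width can be much larger than its minimum distance. We reduce the width by adding every set that is far from the code.

Let $G$ be a set of $N$ arms, and let $1\le s\le N$ be an integer. Let $\mathcal C\subseteq2^G$ be a maximal family with pairwise Hamming distances at least $6s$. Define
$$\mathcal M(G,s)=\mathcal C\cup\{M\subseteq G:\ |M\triangle X|\ge s\text{ for all }X\in\mathcal C\}.$$
Every set at distance exactly $s$ from a codeword belongs to this family. If $N\ge6s$, maximality gives the Gilbert–Varshamov bound
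$$|\mathcal C|\ge2^N\Big/\sum_{j<6s}\binom Nj\ge2^N(N/s)^{-6s}. \tag{9}$$

**Lemma 12.** *The width of $\mathcal M(G,s)$ is at most $4s-1$. For $s=1$ it equals $1$.*

*Proof.* For $s=1$ the family is $2^G$. In general, take feasible $M,M'$ and $i\in M\triangle M'$. If $|M\triangle M'|\le4s-1$, use $b=M\triangle M'$ in (2). Otherwise choose a chain $\{i\}=b_1\subset\dots\subset b_{4s-1}\subseteq M\triangle M'$ with $|b_j|=j$.

Each infeasible set $M\triangle b_j$ is within distance $s-1$ of a codeword. Any two codewords arising in this way are within distance $2(s-1)+(4s-2)<6s$, so they coincide. Hence any two such indices $j$ differ by at most $2s-2$, and there are at most $2s-1$ of them.

The same holds for $M'$. At most $4s-2$ indices are excluded in total, so some $b_j$ satisfies (2). □

For $X\subseteq G$ and $\epsilon>0$, let $w_X$ equal $\epsilon$ on $X$ and $-\epsilon$ on $G\setminus X$. Then $w_X(X)-w_X(M)=\epsilon|M\triangle X|$. If $X\in\mathcal C$, it is the unique optimum, and every arm of $G$ has gap exactly $s\epsilon$.

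**Lemma 13.** *Let $\mathcal M$ be the product of $\mathcal M(G,s)$ and a family on the other arms, whose means are fixed and have a unique optimum. Draw $X$ uniformly from $\mathcal C$, and use the means $w_X$ on $G$. Every $\delta$-correct algorithm satisfies:*

*(a)* $\Pr\big[\mathsf{Out}\cap G=X,\ T_G\le\frac N{32s\epsilon^2}\log\frac1\delta\big]\le2\delta^{1/4}$.

*(b) If $N\ge2^{14}s$, then* $\Pr\big[\mathsf{Out}\cap G=X,\ T_G\le\frac N{24\epsilon^2}\log\frac Ns\big]\le2^{-28}$.

*Proof.* **Part (a).** Fix $X$. Choose $q=\lfloor N/s\rfloor\ge N/(2s)$ disjoint $s$-subsets of $G$, and put $m=\log(1/\delta)/(8\epsilon^2)$. For each chosen subset $B$, let
$$E_B=\{\mathsf{Out}\cap G=X,\ T_B\le m\}.$$
Under $w_{X\triangle B}$, the unique optimum on $G$ is the feasible set $X\triangle B$, so $E_B$ has probability at most $\delta$. Lemma 11 with $\eta=2\epsilon$ gives $\Pr[E_B]\le\delta^{1/4}$ under $w_X$.

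On the event in (a), we have $T_G\le qm/2$, so at least $q/2$ of the events $E_B$ occur. Markov's inequality proves (a).

**Part (b).** First run the same algorithm with $X$ uniform on all of $2^G$. Given the history, the events $\{i\in X\}$ are independent. Their log-odds are $y_i=2\epsilon\cdot(\text{sum of the rewards of arm }i)$.

Put $\theta=\frac14\sqrt{s/N}$. For $y\in\mathbb R$, define
$$p=\frac1{1+e^{-y}},\qquad u=p(1-p),\qquad \psi(y)=\log(1+u/\theta),\qquad \Phi(y)=1-\theta\psi(y).$$
Then $\Phi\ge1-u\ge\max\{p,1-p\}\ge1/2$. So the posterior probability that any given guess for $X$ is correct is at most $\prod_{i\in G}\Phi(y_i)$.

With $a=u/(\theta+u)\in(0,1)$, differentiation gives
$$\psi'=a(1-2p)\in[-1,1],\qquad \psi''=a(1-a)(1-2p)^2-2au\ge-\tfrac12 .$$
A pull of arm $i$ changes $y_i$ by $\pm2\epsilon^2+2\epsilon\zeta$, where $\zeta$ is standard normal and independent of the sign and the history. The shift lowers $\psi(y_i)$ by at most $2\epsilon^2$. By Taylor's theorem, the noise lowers its expectation by at most a further $\epsilon^2$.

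After the pull, the conditional expectation of $\Phi(y_i)$ is therefore at most $\Phi(y_i)+3\theta\epsilon^2\le e^{6\theta\epsilon^2}\Phi(y_i)$. It follows that
$$e^{-6\theta\epsilon^2T_G(t)}\prod_{i\in G}\Phi(y_i)$$
is a nonnegative supermartingale. Since $\psi(0)=\log(1+\sqrt{N/s})\ge\frac12\log(N/s)$, its initial value is at most $\exp(-\frac12\theta N\log(N/s))$.

By optional stopping, the event in (b) has probability at most
$$\exp\Big(\big(\tfrac14-\tfrac12\big)\theta N\log\frac Ns\Big)=\Big(\frac Ns\Big)^{-\sqrt{sN}/16}\le\Big(\frac Ns\Big)^{-8s}$$
under the uniform prior on $2^G$. By (9), conditioning on $X\in\mathcal C$ multiplies this by at most $(N/s)^{6s}$. The result is at most $(N/s)^{-2s}\le2^{-28}$. □

## B.2 Proof of Theorem 2

Let $s=\max\{1,\lfloor2^{-14}D\rfloor\}\ge2^{-15}D$ and $J=\lfloor\log_2(K/D)\rfloor$. Form the groups $G_0=[D]$ and $G_j=[2^jD]\setminus[2^{j-1}D]$ for $1\le j\le J$.

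Let $\mathcal M$ be the product of the families $\mathcal M(G_j,s)$. The remaining arms belong to no feasible set. The diameter is at most $K$. An exchange can be made inside one group, so Lemma 12 shows that the width is at most $D$.

Choose independent uniform codewords for the groups. On $G_j$, use $\epsilon=a_j/s$, where $a_j=g_{2^jD}$. Every arm $i\in G_j$ then has gap $a_j\ge g_i$.

Let $\beta_j$ be the larger of the applicable thresholds in Lemma 13 for $G_j$. Conditioning on the other groups and applying that lemma gives
$$\Pr[T_{G_j}\le\beta_j]\le\delta+\max\{2\delta^{1/4},2^{-28}\}\le0.04 .$$
Apply Markov's inequality to $\sum_j\beta_j\mathbf 1\{T_{G_j}\le\beta_j\}$. It shows that $T\ge\frac12\sum_j\beta_j$ with probability at least $0.9$. By averaging, the same holds for some fixed choice of codewords.

It remains to estimate $\sum_j\beta_j$. We claim that
$$\beta_j\ge c\,2^jD^2a_j^{-2}\big(D(j+1)+\log(1/\delta)\big). \tag{10}$$
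Note that $|G_j|\ge\max\{D,2^{j-1}D\}$. Part (a) of Lemma 13 gives the confidence term in (10). If part (b) applies, it gives the other term, because $\log(|G_j|/s)\ge\max\{14,j-1\}\log2$. If it does not apply, then $s=1$ and $|G_j|<2^{14}$. In that case $D(j+1)$ is bounded by a universal constant, and part (a) suffices.

By (10), the indices $2^jD<i\le\min\{K,2^{j+1}D\}$ contribute at most $C\beta_j$ to the sum in Theorem 2. The indices $i\le D$ contribute at most $C\beta_0$. These ranges cover $[K]$, which completes the proof. □

## B.3 Proof of Theorem 3

Let $P_\mu$ be the law of the run when all means equal $\mu$, and put $\mu_j=e^{-j^2}$. Under $P_{\mu_j}$ we have $\Delta=D\mu_j$, so $\frac12D\mathbf H\log\log(D/\Delta)=\mu_j^{-2}\log j$.

Suppose the theorem fails. Then $P_{\mu_j}[T\le\mu_j^{-2}\log j]\ge1/2$ for all large $j$. Comparing with $P_{-\mu_j}$ in Lemma 11 gives
$$P_{\mu_j}\big[\mathsf{Out}=[D],\ T\le\mu_j^{-2}\big]\le(\delta e^4)^{1/2}\le e^{-6}.$$
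So the event $E_j=\{\mu_j^{-2}<T\le\mu_j^{-2}\log j\}$ has $P_{\mu_j}$-probability at least $1/2-\delta-e^{-6}\ge0.4$.

Comparing with $P_0$ in Lemma 11 now gives $P_0(E_j)\ge0.16/j$ for all large $j$. The events $E_j$ are pairwise disjoint, while $\sum_j1/j$ diverges. This is a contradiction. □
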